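\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A coupling proof for optimal harvesting and stocking]
{A coupling proof of convergence for the Markov chain approximation
of optimal harvesting and stocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

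\begin{abstract}
Hening, Tran and Ungureanu approximate the harvesting and stocking of one
population in a switching environment by a controlled Markov chain on a grid.
Their main theorem says that the discounted value functions converge and that
near-optimal strategies of the chain give near-optimal strategies for the
population. We give a short, self-contained proof in their setting. The
coefficients are locally Lipschitz and may be degenerate, the payoff is bounded
and continuous, the rates lie in a compact set containing zero, and the
controlled population is nonnegative and does not explode. We build the chain,
with its exact law, from the noise that drives the population, and compare the
two paths by Gronwall's inequality. No relaxed controls, weak convergence,
dynamic programming or viscosity solutions are used.

The original paper lists non-explosion as a hypothesis only for the uncontrolled
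population and takes it for granted under stocking. We show by an example that
convergence can fail if stocking is allowed to cause explosion.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:int}

The manager of a natural population has to weigh present income against the
future size of the stock. For some diffusion models the best strategy is known
explicitly \citep{LO97,AS98}. Once the environment switches between regimes and
interventions are costly, one usually has to compute. \citet{HTU} do this by
replacing the population with a controlled Markov chain on a grid of mesh $h$.
Their main result, Theorem~2.4, states that the discrete problem recovers the
continuous one as $h\to0$. (We use the numbering of the arXiv version.) The aim
of this paper is to prove that theorem by elementary means.

The original proof follows the weak convergence method of \citet{K90},
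\citet{KD92} and \citet{SYZ06}. One inequality comes from relaxing the controls,
proving tightness and identifying the limit. The other comes from the chattering
lemma and further approximations of the control. Tightness, the convergence of
the switching component, the treatment of a vanishing diffusion coefficient and
the approximation of controls are all referred to earlier work. The other
standard route, that of \citet{BS91}, would require a dynamic programming
principle and a comparison theorem for a degenerate Hamilton--Jacobi--Bellman
system with a state constraint. The recent results of \citet{PR26} on switching
diffusions concern a different scheme and assume nondegeneracy.

We use instead the embedding of a discrete process in Brownian motion at
stopping times, which goes back to \citet{S65}. \citet{Ki06} and \citet{DK08}
used this idea to carry strategies from binomial models to the Black--Scholes
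model. The works closest to ours are \citet{BDG18}, who embed trees in a
one-dimensional diffusion to solve optimal stopping problems, and \citet{LOS20},
who obtain near-optimal controls from a skeleton of Brownian exit times. A
related use of strong approximation in control is due to \citet{D12} and
\citet{T14}.

In our problem the chain is given in advance. Its time step depends on the state
and the control, it jumps between regimes, and it may not become negative. The
contributions of the paper are the following.
\begin{enumerate}
\item We embed one step of this chain exactly. We wait until the Brownian motion
leaves a symmetric interval or the environment switches. If the interval is
chosen so that the mean waiting time is the time step of the scheme, the
switching probabilities are automatically correct. We never divide by the
diffusion coefficient, so degeneracy needs no separate treatment.
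\item For a population that does not explode under stocking, one comparison of
paths gives both inequalities between the value functions and the transfer of
near-optimal strategies. The state constraint and the localization are handled
within that comparison.
\item We show that non-explosion under stocking, which is implicit in
\citet{HTU}, cannot be omitted.
\end{enumerate}

Section~\ref{sec:for} contains the model, the scheme and the theorem.
Section~\ref{sec:ex} gives the example with explosion, and
Section~\ref{sec:disc} discusses the scope of the method. The proof of the
theorem occupies the three appendices.

\section{Model and Results}\label{sec:for}

We work on a filtered probability space $(\Omega,\F,\{\F(t)\},\P)$ with the
usual conditions. It carries a standard Brownian motion $w$ and an independent
Markov chain $\al$ on $\M=\{1,\dots,m_0\}$ with generator $(q_{kl})$. The pair
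$(w,\al)$ is Markov, hence strong Markov, with respect to $\{\F(t)\}$. Starting
from $\al(0)=i$ and $x\in\R_+=[0,\infty)$, the population follows
\begin{equation}\label{e:X}
X(t)=x+\int_0^t\big(b(X(s),\al(s))-U(s)\big)\,ds
      +\int_0^t\sg(X(s),\al(s))\,dw(s),
\end{equation}
where $b(0,k)=\sg(0,k)=0$ for all $k\in\M$. Positive values of $U$ mean
harvesting and negative values mean stocking. The available rates form a compact
set $\cU\subset\R$ containing $0$, which need not be convex.

A progressively measurable $\cU$-valued process $U$ is \emph{admissible},
written $U\in\cA_{x,i}$, if $X(t)\ge0$ for all $t\ge0$. Given a discount rate
$\delta>0$ and a price-cost function $p$, put
\[
J(x,i,U)=\E\int_0^\infty e^{-\delta s}p(X(s),\al(s),U(s))\,ds,
\qquad V(x,i)=\sup_{U\in\cA_{x,i}}J(x,i,U).
\]
The hypotheses listed by \citet{HTU} are as follows.

\begin{asm}\label{a:1}
\leavevmode
\begin{itemize}
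\item[(a)] For every $k\in\M$, $b(\cdot,k)$ and $\sg(\cdot,k)$ are locally
Lipschitz on $\R_+$. Solutions of \eqref{e:X} with $U\equiv0$ do not explode.
\item[(b)] The function $p:\R_+\times\M\times\cU\to\R$ is bounded and continuous.
\end{itemize}
\end{asm}

Writing \eqref{e:X} for all $t$ presupposes that stocking does not send the
population to infinity in finite time. We need this for one control only. We say
that the controlled system is \emph{well defined} if solutions of \eqref{e:X}
with the constant control $u_*=\min\cU$ do not explode.

\begin{rem}\label{r:wd}
\citet{HTU} do not list this condition, but they rely on it: their Theorem~C.4,
applied to a constant strategy, asserts a solution for all $t\ge0$.
Section~\ref{sec:ex} shows that their main theorem is false without it. The
condition is part of Assumption~\ref{a:1} when $u_*=0$. It also holds whenever
$b(x,k)\le K(1+x)$ for some constant $K$, since Gronwall's inequality then
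bounds the mean of the nonnegative solution stopped at level $R$, uniformly in
$R$. This covers the Verhulst--Pearl and Nisbet--Gurney models.
\end{rem}

\subsection{Numerical Scheme}\label{sec:num}

Let $0<h\le1$ and $S_h=\{0,h,2h,\dots\}$. For
$(y,k,u)\in S_h\times\M\times\cU$ write
\begin{equation}\label{e:abbr}
\beta=b(y,k)-u,\quad \sg=\sg(y,k),\quad
Q=\sg^2+h|\beta|-h^2q_{kk}+h,\quad \Delta=\frac{h^2}{Q}\le h .
\end{equation}
The scheme of \citet[equation (A.2)]{HTU} has time step $\Delta$. Under the
control $u$ it moves from $(y,k)$ to
\begin{equation}\label{e:q}
\begin{cases}
(y\pm h,k)&\text{with probability }(\sg^2/2+h\beta^\pm)/Q,\\
(y,l),\ l\ne k,&\text{with probability }q_{kl}\Delta,\\
(y,k)&\text{with probability }h/Q,
\end{cases}
\end{equation}
where $\beta^\pm=\max\{\pm\beta,0\}$. A strategy $U^h\in\cA^h_{y,i}$ chooses
$U^h_n\in\cU$ as a function of the history of the chain $(X^h_n,\al^h_n)$,
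started at $(y,i)$, and keeps $X^h_n$ in $S_h$. By \eqref{e:q}, the last
requirement means that
\begin{equation}\label{e:con}
U^h_n\le0\quad\text{whenever }X^h_n=0 .
\end{equation}
Let $\beta_n,\sg_n,\Delta_n,p_n$ be the values of $\beta,\sg,\Delta,p$ at
$(X^h_n,\al^h_n,U^h_n)$, and let $t_n=\sum_{m<n}\Delta_m$ for $n\le\infty$. The
discrete performance and value functions are
\begin{equation}\label{e:Jh}
J^h(y,i,U^h)=\E\sum_{n=0}^\infty e^{-\delta t_n}p_n\Delta_n,
\qquad V^h(y,i)=\sup_{U^h\in\cA^h_{y,i}}J^h(y,i,U^h).
\end{equation}
The series is bounded by a constant, because $\Delta_m\le h$ gives
\begin{equation}\label{e:tail}
\int_{t_n}^{t_\infty}e^{-\delta s}\,ds
\le\sum_{m\ge n}e^{-\delta t_m}\Delta_m
\le e^{\delta h}\int_{t_n}^{t_\infty}e^{-\delta s}\,ds .
\end{equation}

We must also say how a strategy $U^h$ of the chain is applied to the population,
a point that \citet{HTU} leave unspecified. In Appendix~\ref{sec:B} we
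construct, from $w$ and $\al$ alone, stopping times $0=\tau_0<\tau_1<\cdots$ and
a copy of the controlled chain whose $n$th state is known at time $\tau_n$. For
$\tau_n\le t<\tau_{n+1}$ we use in \eqref{e:X} the rate
\begin{equation}\label{e:lift}
\widehat U^h(t)=
\begin{cases}
0&\text{if }X(t)=0\text{ and }U^h_n>0,\\
U^h_n&\text{otherwise.}
\end{cases}
\end{equation}
If $\tau_\infty=\lim_n\tau_n$ is finite, we use the rate $0$ from then on.

\medskip
\emph{\textbf{Interpretation}: The manager keeps a model stock on the grid and
exposes it to the same environment as the real one. The rate prescribed for the
model is applied to the real population, except that an empty stock is not
harvested.}
\medskip

In either problem, a strategy is \emph{$\e$-optimal} if its performance is
within $\e$ of the value. Since $V^h$ is defined on the grid, we evaluate it at
grid points close to $x$.

\begin{thm}\label{thm:main}
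Suppose Assumption~\ref{a:1} holds. Let $(x,i)\in\R_+\times\M$, and let
$x_h\in S_h$ satisfy $x_h\to x$ as $h\to0$.
\begin{itemize}
\item[(a)] We have $\liminf_{h\to0}V^h(x_h,i)\ge V(x,i)$.
\item[(b)] If the controlled system is well defined, then
\[
V^h(x_h,i)\to V(x,i)\quad\text{as }h\to0 .
\]
In that case there are also numbers $\psi(h)\to0$ such that, for every $\e\ge0$
and every $\e$-optimal $U^h\in\cA^h_{x_h,i}$, the control $\widehat U^h$ belongs
to $\cA_{x,i}$ and is $(\e+\psi(h))$-optimal.
\end{itemize}
\end{thm}

Part (b) is Theorem~2.4 of \citet{HTU}.

\section{An Example}\label{sec:ex}

If stocking can cause explosion, the discrete values need not converge at all.
No convention about the population after explosion can then restore the theorem.

\begin{prop}\label{p:ex}
Let $\M=\{1\}$, $\cU=\{-1,0\}$, $\sg\equiv0$, $p\equiv-1$ and
$b(x)=x^4\cos^2(\pi x)$. Then Assumption~\ref{a:1} holds, but $V^h(0,1)$ has no
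limit as $h\to0$.
\end{prop}

\begin{proof}
An uncontrolled solution cannot cross the zeros $\frac12,\frac32,\dots$ of $b$,
so Assumption~\ref{a:1} holds. Here $\beta\ge0$ and $\Delta=h/(1+\beta)$. The
chain moves one site to the right with probability $\beta/(1+\beta)$ and
otherwise stays where it is. Take $h=1/n$.

Let $n$ be even. A path of the chain either is eventually constant or visits all
of $\frac12,\frac32,\dots$, where $\Delta\ge h/2$. Thus $t_\infty=\infty$ under
every strategy, and \eqref{e:tail} gives $V^h(0,1)\le-1/\delta$.

Let $n$ be odd, and always use $u=-1$. The mean time spent at $y$ is
$h/(1+b(y))$. Fix an integer $m\ge1$. Each grid point $y\in[m,m+1)$ is at
distance $(j-\frac12)h$ from $m+\frac12$ for some $j\ge1$, with at most two
points for each $j$. For such a point $|\cos(\pi y)|\ge(2j-1)h\ge jh$. Hence
\[
\E t_\infty\le1+\sum_{m\ge1}\sum_{j\ge1}\frac{2h}{1+m^4j^2h^2}
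\le1+\sum_{m\ge1}\int_0^\infty\frac{2\,ds}{1+m^4s^2}
=1+\frac{\pi^3}{6}<7 .
\]
By \eqref{e:tail} and Jensen's inequality,
$V^h(0,1)\ge-e^{\delta h}(1-e^{-7\delta})/\delta$. As $h\to0$, this bound tends
to a number larger than $-1/\delta$.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof is short because we never take a limit of optimal controls. For each
$h$, a strategy in either problem is matched with a strategy in the other on the
same probability space. There is then no limit process to identify and no
relaxed control to convert into an ordinary one. Both processes also see the
same path of the environment, so the switching needs no approximation. Apart
from basic It\^o calculus and the strong Markov property, the tools are optional
stopping, the inequalities of Doob and Gronwall, and Lebesgue's differentiation
theorem.

The argument uses the form of \eqref{e:q} and the order of the real line,
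whereas the weak convergence method applies to general locally consistent chains
in any dimension. We have not treated the variable effort, random price and
seasonal models in Section~3 of \citet{HTU}. Finally, the control
\eqref{e:lift} depends on the past of $(w,\al)$, as admissibility allows. We
make no claim about inserting a discrete feedback rule directly into
\eqref{e:X}.

\appendix

\section{Transition Probabilities}\label{sec:A}

We first produce one step of the chain from the paths of $w$ and $\al$.

\begin{lem}\label{l:step}
Fix $(y,k,u)$, use the notation \eqref{e:abbr}, and let $\al(0)=k$. There are a
stopping time $\theta>0$ of $(w,\al)$ and a random variable $\xi$, determined by
$(w,\al)$ up to time $\theta$, such that
\begin{itemize}
\item[(a)] $\al=k$ on $[0,\theta)$, and $(y+\xi,\al(\theta))$ has the law
\eqref{e:q};
\item[(b)] $\E\theta=\Delta$, $\E\theta^2\le2h\Delta$, and $|w|\le\sqrt h$ on
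$[0,\theta]$;
\item[(c)] $\E(\xi-\sg w(\theta))=\beta\Delta$ and
$\E(\xi-\sg w(\theta))^2\le3(Q-\sg^2)\Delta$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\zeta$ be the first jump time of $\al$. It is exponential with rate
$\lambda=-q_{kk}$, and infinite if $\lambda=0$. For $a>0$ let $\rho_a$ be the
exit time of $w$ from $(-a,a)$. By scaling,
$\E(\rho_a\wedge\zeta)=\E(a^2\rho_1\wedge\zeta)$, which increases continuously
from $0$ to $1/\lambda\in(0,\infty]$ as $a$ runs over $(0,\infty)$. Since
$\lambda\Delta<1$, we can choose $a$ so that
\[
\theta=\rho_a\wedge\zeta\quad\text{satisfies}\quad\E\theta=\Delta .
\]

(a) The time $\rho_a$ has no atoms and is independent of $\al$. For $l\ne k$,
\[
\P(\al(\theta)=l)=\int_0^\infty q_{kl}e^{-\lambda t}\,\P(\rho_a>t)\,dt
=q_{kl}\E\theta=q_{kl}\Delta .
\]
The remaining event $\{\rho_a<\zeta\}$ has probability
$1-\lambda\Delta=(\sg^2+h|\beta|+h)/Q$. Split it, according to the value of
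$\rho_a$, into events $B_1,B_2,B_3$ of probabilities $\sg^2/Q$, $h|\beta|/Q$ and
$h/Q$. Put
\[
\xi=h\sgn(\sg w(\theta))\ \text{ on }B_1,\qquad
\xi=h\sgn\beta\ \text{ on }B_2,\qquad \xi=0\ \text{ elsewhere}.
\]
Replacing $w$ by $-w$ leaves each $B_j$ unchanged, so on each of them
$w(\theta)$ takes the values $\pm a$ with equal probability. This gives
\eqref{e:q}.

(b) Optional stopping gives $\E w(\theta)=0$ and $\E w(\theta)^2=\Delta$. Thus
$a^2\P(B_3)\le\Delta\le a^2$, that is, $h^2/Q\le a^2\le h$. It also gives
\[
\E(\theta-t)^+=\E\big[w(\theta)^2-w(\theta\wedge t)^2\big]
\le h\,\P(\theta>t).
\]
Integrating over $t\ge0$ yields $\E\theta^2\le2h\Delta$.

(c) We have $\E\xi=h^2\beta/Q=\beta\Delta$ and $\E\xi^2\le h^2=Q\Delta$. By
symmetry, only $B_1$ contributes to $\E[\xi\sg w(\theta)]$. Since
$a\ge h/\sqrt Q\ge h|\sg|/Q$,
\[
\E[\xi\sg w(\theta)]=h|\sg|a\,\frac{\sg^2}{Q}
\ge\frac{\sg^4}{Q}\,\Delta\ge(2\sg^2-Q)\Delta .
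\]
Therefore
$\E(\xi-\sg w(\theta))^2\le\big(Q-2(2\sg^2-Q)+\sg^2\big)\Delta
=3(Q-\sg^2)\Delta$.
\end{proof}

\section{Continuous-time interpolation}\label{sec:B}

From now on Assumption~\ref{a:1} holds, and $x$, $i$, $x_h$ are as in
Theorem~\ref{thm:main}, with $|x_h-x|\le1$.

Set $\tau_0=0$ and $X^h_0=x_h$. Given $\tau_n$ and $X^h_n$, put
$\al^h_n=\al(\tau_n)$. Choose an $\F(\tau_n)$-measurable $U^h_n\in\cU$ that
takes finitely many values and satisfies \eqref{e:con}. Apply
Lemma~\ref{l:step}, with $(y,k,u)=(X^h_n,\al^h_n,U^h_n)$, to the processes
$w(\tau_n+\cdot)-w(\tau_n)$ and $\al(\tau_n+\cdot)$. Call the result
$(\theta_n,\xi_n)$ and set
\[
\tau_{n+1}=\tau_n+\theta_n,\qquad X^h_{n+1}=X^h_n+\xi_n .
\]
Only finitely many triples $(y,k,u)$ occur at each step, so all these variables
are measurable. By the strong Markov property, the conclusions of
Lemma~\ref{l:step} hold conditionally on $\F(\tau_n)$. We call such a sequence
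$U^h=(U^h_n)$ an \emph{embedded strategy} and define its performance by
\eqref{e:Jh}.

Every strategy in $\cA^h_{x_h,i}$ can be run in this way, with the same
performance, because the chain has finitely many possible histories of each
length. A general embedded strategy may use more information than the history of
the chain. The argument of \citet{Ku53} shows that this is no advantage.

\begin{lem}\label{l:info}
Every embedded strategy satisfies $J^h(x_h,i,U^h)\le V^h(x_h,i)$.
\end{lem}

\begin{proof}
Consider the countably many values that the histories
\[
(X^h_0,\al^h_0,U^h_0,\dots,U^h_{n-1},X^h_n,\al^h_n),\qquad n\ge0,
\]
take with positive probability. For each of them, draw an action in advance and
independently from the conditional law of $U^h_n$ given that history. Assign the
action $0$ to all other histories. Each outcome of the draws is a strategy in
$\cA^h_{x_h,i}$. Averaged over the draws, the probability of a finite history is
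the product of its conditional action probabilities and its transition
probabilities \eqref{e:q}, just as under $U^h$. The series in \eqref{e:Jh} is
bounded, so $J^h(x_h,i,U^h)$ is an average of performances of strategies in
$\cA^h_{x_h,i}$.
\end{proof}

For $\tau_n\le t<\tau_{n+1}$ put $Y(t)=X^h_n$ and $\bar U(t)=U^h_n$, and note
that $\al(t)=\al^h_n$. Define the error $\eta(t)$, for $t<\tau_\infty$, by
\begin{equation}\label{e:Y}
Y(t)=x+\int_0^t\big(b(Y,\al)-\bar U\big)\,ds+\int_0^t\sg(Y,\al)\,dw+\eta(t).
\end{equation}
Fix $T>0$ and $R>x+1$, and let
\[
N=\min\{n:t_n\ge T\text{ or }X^h_n\ge R\},\qquad
D=\max_{n\le N}|\tau_n-t_n|+\max_{n<N}\theta_n .
\]
Below, $K$ denotes constants that may depend on $T$, $R$ and the model, but not
on $h$ or the strategy. For $n<N$ we have $|\beta_n|+|\sg_n|\le K$ and hence
$\Delta_n\ge h^2/K$. So $N$ is bounded for each $h$. Also $t_N\le T+1$, and
$Y\le R+1$ on $[0,\tau_N]$.

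\begin{lem}\label{l:err}
Every embedded strategy satisfies
\[
\E D^2\le Kh,\qquad
\E\sup_{t\le\tau_N}\eta(t)^2\le K\big(h+|x_h-x|^2\big).
\]
\end{lem}

\begin{proof}
Let $d_n=\xi_n-\beta_n\theta_n-\sg_n\big(w(\tau_{n+1})-w(\tau_n)\big)$. Condition
on $\F(\tau_n)$ and work on $\{n<N\}$, where $Q-\sg^2\le Kh$. By
Lemma~\ref{l:step}, $d_n$ and $\theta_n-\Delta_n$ have mean zero, and $d_n$,
$\theta_n-\Delta_n$ and $\theta_n$ have second moments at most $Kh\Delta_n$. Now
$\sum_{n<N}\Delta_n\le T+1$. Doob's inequality and the bound
$\max_n\theta_n^2\le\sum_n\theta_n^2$ therefore give
\[
\E\max_{n\le N}\Big|\sum_{m<n}d_m\Big|^2
+\E\max_{n\le N}|\tau_n-t_n|^2+\E\max_{n<N}\theta_n^2\le Kh .
\]
This proves the first bound. For $\tau_n\le t<\tau_{n+1}$,
\[
\eta(t)=x_h-x+\sum_{m<n}d_m-\beta_n(t-\tau_n)-\sg_n\big(w(t)-w(\tau_n)\big).
\]
If $n<N$, the last two terms are bounded by $K\theta_n$ and $K\sqrt h$. At
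$t=\tau_N$ they vanish. The second bound follows.
\end{proof}

\section{Convergence}\label{sec:C}

We cannot always give the population and the chain the same control, since one
stock may be empty while the other is being harvested. Suspending that harvest,
however, only moves the smaller stock towards the larger one. The term $g$ in
the next lemma accounts for this.

\begin{lem}\label{l:comp}
For each $h$, let $U^h$ be an embedded strategy and let $U\in\cA_{x,i}$ be a
control with population $X$. Both $U$ and $X$ may depend on $h$. Suppose that
\begin{itemize}
\item[(i)] $X\le X^*$ for a continuous real-valued process $X^*$ that does not
depend on $h$;
\item[(ii)] on $[0,\tau_\infty)$ we have $U-\bar U=g+r$ with $g$ and $r$ bounded
and progressively measurable, where $g$ does not change sign and
$g\cdot(Y-X)\le0$;
\item[(iii)] $\E\int_0^{T\wedge\tau_N}r^2\,ds\to0$ as $h\to0$, for all $T$ and
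$R$.
\end{itemize}
Then $J(x,i,U)-J^h(x_h,i,U^h)\to0$ as $h\to0$.
\end{lem}

\begin{proof}
Fix $T$ and $R$, and let $\kappa=T\wedge\tau_N\wedge\inf\{t:X(t)\ge R\}$. On
$[0,\kappa]$ both $X$ and $Y$ lie in $[0,R+1]$, where $b$ and $\sg$ are bounded
and Lipschitz.

\emph{Step 1: the paths are close.}
Subtracting \eqref{e:X} from \eqref{e:Y} gives $Y-X=F+G$, where
$G(t)=\int_0^tg\,ds$ and
\[
F(t)=\int_0^t\big(b(Y,\al)-b(X,\al)+r\big)\,ds
+\int_0^t\big(\sg(Y,\al)-\sg(X,\al)\big)\,dw+\eta(t).
\]
Let $F^*(t)=\sup_{s\le t}|F(s)|$. We bound $G$ as in the reflection problem of
\citet{S61}. If $g(s)\ne0$, then (ii) gives $G(s)(F(s)+G(s))\le0$, so
$|G(s)|\le|F(s)|$. The function $G$ is continuous, and it is constant between
the supremum of such times $s\le t$ and $t$. If there are no such times, then
$G(t)=0$. In either case
\begin{equation}\label{e:refl}
\int_0^t|g|\,ds=|G(t)|\le F^*(t),\qquad |Y(t)-X(t)|\le2F^*(t).
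\end{equation}
The function $f(t)=\E F^*(t\wedge\kappa)^2$ is finite. By the Cauchy--Schwarz
and Doob inequalities and \eqref{e:refl},
\[
f(t)\le K\,\E\sup_{s\le\tau_N}\eta(s)^2+K\,\E\int_0^\kappa r^2\,ds
+K\int_0^tf(s)\,ds,\qquad t\le T .
\]
Lemma~\ref{l:err}, (iii) and Gronwall's inequality give $f(T)\to0$. Using
\eqref{e:refl} and (iii) again,
\begin{equation}\label{e:close}
\E\Big[\sup_{t\le\kappa}|Y(t)-X(t)|+\int_0^\kappa|U-\bar U|\,ds\Big]\to0 .
\end{equation}

\emph{Step 2: the comparison rarely stops early.}
Suppose that $\max_{[0,T]}X^*\le R-1$ and $\sup_{[0,\kappa]}|Y-X|<1$. Then
$\kappa=T$ or $\kappa=\tau_N$. In the second case $X^h_N=Y(\kappa)<R$, so
$t_N\ge T$. In both cases $\kappa\ge T-D$, and hence
$e^{-\delta\kappa}\le e^{-\delta T}+\delta D$. By \eqref{e:close} and
Lemma~\ref{l:err},
\begin{equation}\label{e:kappa}
\limsup_{h\to0}\E e^{-\delta\kappa}
\le e^{-\delta T}+\P\Big(\max_{[0,T]}X^*>R-1\Big).
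\end{equation}

\emph{Step 3: the performances are close.}
Write $\|p\|=\sup|p|$. Since $\E[\theta_n\mid\F(\tau_n)]=\Delta_n$,
\[
\E\sum_{n<N}e^{-\delta t_n}p_n\Delta_n
=\E\sum_{n<N}e^{-\delta t_n}p_n\theta_n
=\E\int_0^{\tau_N}e^{-\delta s}p(Y,\al,\bar U)\,ds+o(1).
\]
For the last equality, note that $|s-t_n|\le D$ on $[\tau_n,\tau_{n+1})$ for
$n<N$, and that $\tau_N\le T+1+D$. The error is thus at most
$\delta\|p\|\,\E[D(T+1+D)]$, which tends to $0$.

By \eqref{e:tail}, the terms with $n\ge N$ change $J^h$ by at most
$\|p\|e^{\delta h}\delta^{-1}\E e^{-\delta t_N}$, and
$e^{-\delta t_N}\le e^{-\delta\kappa}+\delta D$. Cutting the integral above and
the integral defining $J$ at time $\kappa$, we obtain
\[
|J-J^h|\le\E\int_0^\kappa\big|p(X,\al,U)-p(Y,\al,\bar U)\big|\,ds
+\frac{3\|p\|}{\delta}\,\E e^{-\delta\kappa}+o(1).
\]
The function $p$ is uniformly continuous on $[0,R+1]\times\M\times\cU$. So for
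every $\e>0$ the integrand is at most $\e+K_\e(|X-Y|+|U-\bar U|)$ for some
constant $K_\e$, and the first term tends to $0$ by \eqref{e:close}. To finish,
apply \eqref{e:kappa}, let $R\to\infty$, and then let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $U\in\cA_{x,i}$ with population $X$, and take $X^*=X$. Put $U(t)=0$ for
$t<0$. As in the usual construction of the It\^o integral, we smooth $U$ by a
moving average:
\[
A(t)=\frac1\ell\int_{t-\ell}^tU(s)\,ds,\qquad \ell=h^{1/4}.
\]
This process is adapted and has Lipschitz constant at most $K/\ell$. Choose a
finite set $\cU_h\subset\cU$ that comes within $h$ of every point of $\cU$. Let
$v_n$ be the point of $\cU_h$ nearest to $A(\tau_n)$, the smaller one in case of
a tie. Define an embedded strategy by $U^h_n=0$ if $X^h_n=0$ and $v_n>0$, and by
$U^h_n=v_n$ otherwise.

On $[\tau_n,\tau_{n+1})$ put $g=v_n-U^h_n\ge0$ and $r=U-v_n$. If $g>0$ then
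$Y=0\le X$, so (ii) holds. For $t$ in this interval,
$|v_n-A(\tau_n)|\le|U(t)-A(\tau_n)|+h$ because $U(t)\in\cU$. Hence, for $n<N$,
\[
|r(t)|\le2|U(t)-A(\tau_n)|+h\le2|U(t)-A(t)|+KD/\ell+h .
\]
Lebesgue's differentiation theorem and bounded convergence give
$\E\int_0^T|U-A|^2\,dt\to0$, and Lemma~\ref{l:err} gives
$\E(D/\ell)^2\le K\sqrt h$. So (iii) holds. By Lemmas~\ref{l:info}
and~\ref{l:comp},
\[
V^h(x_h,i)\ge J^h(x_h,i,U^h)\to J(x,i,U).
\]
Taking the supremum over $U$ proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Extend $b$ and $\sg$ by zero to $x<0$. We recall the one-dimensional comparison
principle \citep[cf.][]{IW77}. Suppose $X^1$ and $X^2$ follow the dynamics
\eqref{e:X} between two stopping times, with controls $U^1\ge U^2$, and
$X^1\le X^2$ at the first of these times. Then $X^1\le X^2$ up to the second.
Indeed, stop when either process leaves a bounded interval and let
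$Z=((X^1-X^2)^+)^3$. By It\^o's formula the drift of $Z$ is at most a constant
times $Z$, so $\E Z=0$ by Gronwall's inequality.

Comparison with the zero solution shows that a population stays nonnegative
while $U\le0$. Comparison also bounds every controlled population by the
solution $X^*$ of \eqref{e:X} with $U\equiv u_*$. This solution does not
explode, because the controlled system is well defined.

Now let $U^h\in\cA^h_{x_h,i}$ and run it as an embedded strategy. On each
interval $[\tau_n,\tau_{n+1})$ solve \eqref{e:X} with the constant control
$U^h_n$. If $U^h_n>0$ and $X$ reaches $0$, switch to the control $0$, so that
$X$ stays at $0$ until $\tau_{n+1}$. Then $0\le X\le X^*$, so the solution exists
on all of $[0,\tau_\infty)$. If $\tau_\infty<\infty$, the integrands in
\eqref{e:X} are pathwise bounded on this interval. Hence $X$ has a limit at
$\tau_\infty$, and we continue with the control $0$. We have constructed the
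control \eqref{e:lift} and shown that it is admissible.

Apply Lemma~\ref{l:comp} with $U=\widehat U^h$, $r=0$ and
$g=\widehat U^h-\bar U\le0$. If $g<0$ then $X=0\le Y$, so (ii) holds. Since the
strategy $U^h$ can be chosen arbitrarily for each $h$, the lemma gives
\[
\gamma(h):=\sup_{U^h\in\cA^h_{x_h,i}}
\big|J(x,i,\widehat U^h)-J^h(x_h,i,U^h)\big|\to0 .
\]
Thus $V^h(x_h,i)\le V(x,i)+\gamma(h)$, and together with (a) this proves
$V^h(x_h,i)\to V(x,i)$. Finally, put
$\psi(h)=\gamma(h)+|V^h(x_h,i)-V(x,i)|$, which tends to $0$. If $U^h$ is
$\e$-optimal, then
\[
J(x,i,\widehat U^h)\ge V^h(x_h,i)-\e-\gamma(h)\ge V(x,i)-\e-\psi(h).\qedhere
\]
\end{proof}

\end{document}
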